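\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficiency of competition between unequal energy stores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the social value of energy storage is realised when the
stores are price makers in Cournot competition. The stores may have arbitrary
and different capacities, input and output rates, and round-trip efficiencies.
For linear prices with a common slope we show that $n$ stores always realise at
least the fraction $(2n+4)/(3n+5)>2/3$ of the optimal welfare gain, over any
time horizon, and that this is best possible for every $n$. For nonlinear price
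functions whose slopes vary by at most a factor $\kappa$, every equilibrium
realises at least the fraction $2/(2+\kappa)$.

Unequal stores may need to pass energy to each other through the market, and
competition obstructs this. Two stores may then realise only a fraction
$O(\kappa^{-1/2})$, and do arbitrarily worse for society than would a cartel.
Our guarantees rest on an inequality which limits the extent to which any two
stores facing the same prices trade against each other.

We give further bounds for slopes which rise with prices, for firms owning
several stores and, for lossless stores, for investment and for uncertain
prices.
\end{abstract}

\section{Introduction}

The storage in an electricity system is typically of several kinds. Batteries
are fast and efficient but hold little energy, while pumped hydro and
longer-duration technologies hold much more and cycle more slowly. A system
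operator would run these together, sometimes charging one from another; see
Zachary \emph{et al}~\cite{ZTECA} on such \emph{cross-charging}. In a market
each store instead pursues its own profit, and allows for its own effect on
prices. It is important to know how much is lost as a result.

Cruise, Flatley and Zachary~\cite{CFZ} formulate this competition as a Cournot
game between stores with their own capacities, rates and efficiencies. They
prove that equilibria exist, that they are unique for linear prices, and that
identical stores compete away their profits (see also~\cite{COZ}). They argue
informally that competition smooths prices more than does cooperation, but give
no bound on welfare.

The bounds obtained since then concern stores which are essentially alike. For
stochastic demand and a linear supply curve, Anunrojwong \emph{et
al}~\cite{ABBX} show that one store realises at least $3/4$ of the optimal
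welfare gain, and that $n$ identical stores realise at least $n(n+2)/(n+1)^2$ of
it. They give extensions to unequal capacity shares, in terms of a Herfindahl
index, and to losses, given a common partition of time into charging and
discharging periods. Jiang, Nie and Skoulakis~\cite{JNS} obtain the same two
constants under general convex constraints, common to all the stores. They show
that no constant bound holds for a single store and general convex prices, and
leave open the case of several stores with nonlinear prices. For the one-period
Cournot market with linear demand and unequal firms, the bound $2/3$ is due to
Johari and Tsitsiklis~\cite{JT}. Nonlinear demand is treated by
Corch\'on~\cite{Cor}, and by Tsitsiklis and Xu~\cite{TX} in terms of a ratio of
slopes.

The one-period theory does not transfer to storage, because stores both buy and
sell. A fast store may capture a short burst of cheap energy and then release it
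gradually to a slow store which keeps it for later. The two are then
complements, and each takes a mark-up on energy whose transfer has no net effect
on the market. With many time scales energy may pass through many hands. In the
present paper we show that this need not matter. For a common slope the worst
case over all horizons and all fleets of stores is exactly the worst case of the
one-period market. We also show that it matters greatly when the slope varies
freely over time.

Section~\ref{sec:model} describes the model. In Section~\ref{sec:two} we prove
the inequality on which the paper rests: any two lossless stores responding to
the same prices have nonnegatively correlated trades, and with losses any
deficit is covered by the rents which the stores earn from their rate
constraints.

In Section~\ref{sec:comp} we prove the main result, Theorem~\ref{thm:main}. We
show that it is sharp for a common slope, and give an example in which
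competition loses almost all of the value of storage.

Finally, in Section~\ref{sec:var} we consider slopes which rise with prices,
common ownership, investment and uncertainty.

\section{Model}\label{sec:model}

We use the model of~\cite{CFZ}, with stores which start and finish empty. Time
is $t=1,\dots,T$. Store $j=1,\dots,n$ has capacity $E_j>0$ and efficiency
$\epsilon_j\in(0,1]$, and in any period may buy at most $P_j>0$ or sell at most
$Q_j>0$. It is \emph{lossless} if $\epsilon_j=1$. A \emph{policy} for the store
is a sequence of levels $S_{jt}$, with increments $x_{jt}=S_{jt}-S_{j,t-1}$,
such that
\[
 S_{j0}=S_{jT}=0,\qquad 0\le S_{jt}\le E_j,\qquad
 -Q_j/\epsilon_j\le x_{jt}\le P_j .
\]
Its \emph{trade} at time $t$ is $h_j(x_{jt})$, where
$h_j(x)=\max(x,\epsilon_jx)$; positive trades are purchases. We write
$f_j(z)=\min(z,z/\epsilon_j)$ for the inverse of $h_j$, and put $P=\sum_jP_j$
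and $Q=\sum_jQ_j$.

If the trades at time $t$ total $x$, the price is $p_t(x)$. Each $p_t$ is
positive and continuously differentiable on $[-Q,P]$, with $p_t'>0$. We assume
that buying more never costs less:
\begin{itemize}
\item[(M)] $xp_t(x+k)$ is nondecreasing in $x\in[-Q_j,P_j]$, for each $j$ and
each possible total trade $k$ of the other stores; and $xp_t(x)$ is
nondecreasing in $x\in[-Q,P]$.
\end{itemize}
This is part of the standing assumption of~\cite{CFZ}. We do not need the
convexity which is also assumed there. For linear prices
$p_t(x)=\bar p_t+p_t'x$, condition (M) reduces to $\bar p_t\ge2p_t'Q$.

Given trades $z=(z_1,\dots,z_n)$, with $z_j\in\mathbb R^T$, we write
$Z=\sum_jz_j$ and $N(z)=\sum_j|z_j|^2$, where $|\cdot|$ is the Euclidean norm.
Store $j$ incurs the cost $\sum_tz_{jt}p_t(Z_t)$. A \emph{Nash equilibrium} is a
set of policies each of which minimises the cost of its store, given the others.
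The \emph{welfare gain} due to the stores is
\[
 W(Z)=-\sum_{t=1}^T\int_0^{Z_t}p_t(x)\,dx ,
\]
and $W^*$ is its maximum over all policies. When the rest of the market is
competitive, $W$ is the increase in the sum of consumer surplus, producer
surplus and storage profit. (With strategic generators storage may reduce
welfare; see Sioshansi~\cite{Sio}.)

It is convenient to allow a store to throw energy away. Let $K_j$ be the set of
$z_j$ such that, for some policy, $h_j(x_{jt})\le z_{jt}\le P_j$ for all $t$.
This set is compact and convex, and contains $0$. Let $K=\prod_jK_j$. Since
prices are positive, $W^*$ is also the maximum of $W$ over $K$. By (M), if $y$
denotes the trades at a Nash equilibrium, then $y_j$ minimises the cost of
store $j$ over all of $K_j$. Hence, with $Y=\sum_jy_j$ and $\pi_t=p_t(Y_t)$,
\begin{equation}\label{eq:vi}
 \sum_t\bigl(\pi_t+p_t'(Y_t)y_{jt}\bigr)(z_{jt}-y_{jt})\ge0
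 \qquad\text{for all }z_j\in K_j .
\end{equation}

Given positive vectors $q,b\in\mathbb R^T$ and $\alpha>0$, the \emph{response}
of store $j$ to $(q,b,\alpha)$ is the unique $z_j\in K_j$ which minimises
$\sum_t(q_tz_{jt}+\frac12\alpha b_tz_{jt}^2)$. Its \emph{rent} is
\[
 R_j=-\sum_t(q_t+\alpha b_tz_{jt})z_{jt},
\]
and we put $R=\sum_jR_j$. The following is a version of the Lagrangian
description in~\cite{CFGZ} and~\cite[Proposition~1]{CFZ}.

\begin{proposition}\label{prop:mu}
Let $z_j$ be a response and $S_j$ an associated policy. There exist
$\mu_{jt}\ge0$ with the following properties.
\begin{itemize}
\item[(a)] For $1\le t<T$, we have $\mu_{j,t+1}\ge\mu_{jt}$ if $S_{jt}>0$, and
$\mu_{j,t+1}\le\mu_{jt}$ if $S_{jt}<E_j$.
\item[(b)] $x_{jt}\le f_j(z_{jt})$, with equality if $\mu_{jt}>0$.
\item[(c)] The store buys at time $t$ if and only if $q_t<\mu_{jt}$, and sells
if and only if $q_t>\mu_{jt}/\epsilon_j$. In these two cases respectively,
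\[
 \mu_{jt}-q_t=\alpha b_tz_{jt}+\rho_{jt},\qquad
 q_t-\mu_{jt}/\epsilon_j=\alpha b_t|z_{jt}|+\rho_{jt},
\]
where $\rho_{jt}\ge0$, and $\rho_{jt}>0$ only if the store trades at its full
rate.
\item[(d)] With $\rho_{jt}=0$ at times of no trade,
$R_j\ge\sum_t\rho_{jt}|z_{jt}|\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
The response solves a convex quadratic programme in $(z_j,x_j,S_j)$. Let
$\tilde\mu_{jt}$ be the multiplier of the constraint
$S_{jt}-S_{j,t-1}=x_{jt}$, and let $\mu_{jt}=\max(\tilde\mu_{jt},0)$. Minimising
the Lagrangian in $S_j$ gives (a) for $\tilde\mu_j$, and so for $\mu_j$. The
pair $(z_{jt},x_{jt})$ minimises $q_tz+\frac12\alpha b_tz^2-\tilde\mu_{jt}x$
subject to $-Q_j/\epsilon_j\le x\le f_j(z)$ and $z\le P_j$. This gives (b). It
also shows that $z_{jt}$ minimises $q_tz+\frac12\alpha b_tz^2-\mu_{jt}f_j(z)$ on
$[-Q_j,P_j]$, which gives (c). By (b) and (c),
\[
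 R_j-\sum_t\rho_{jt}|z_{jt}|=-\sum_t\mu_{jt}x_{jt}
 =\sum_{t<T}S_{jt}(\mu_{j,t+1}-\mu_{jt}),
\]
and this is nonnegative by (a).
\end{proof}

\section{Two stores facing the same prices}\label{sec:two}

One store may well buy while another sells. We show that each such trade is
preceded by a matching trade which the two stores make in the same direction.
Write $\ip{u}{v}_b=\sum_tb_tu_tv_t$ and $|u|_b^2=\ip{u}{u}_b$.

\begin{theorem}\label{thm:pair}
Let $z_1,\dots,z_n$ be the responses to a common $(q,b,\alpha)$. Suppose that,
for each $j$, the constant $c_j\ge0$ is such that
\begin{itemize}
\item[(i)] $0\le P_j(b_t-b_s)\le c_j(q_t-q_s)$ whenever $q_s<q_t$;
\item[(ii)] if $\epsilon_j<1$, then $Q_jb_t\le c_jq_t$ whenever $z_{jt}>0$.
\end{itemize}
Then, for all $i\ne j$,
\begin{equation}\label{eq:pair}
 \ip{z_i}{z_j}_b\ge-c_iR_j-c_jR_i .
\end{equation}
In particular, if $b$ is constant and the stores are lossless, then
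$\ip{z_i}{z_j}\ge0$.
\end{theorem}

\begin{proof}
Let $\mathcal T=\{t:\mu_{it}<\mu_{jt}\}$. We shall show that
\begin{equation}\label{eq:half}
 \sum_{t\in\mathcal T}\bigl(b_tz_{it}z_{jt}
 +c_i\rho_{jt}|z_{jt}|+c_j\rho_{it}|z_{it}|\bigr)\ge0 .
\end{equation}
The same then holds for the set on which $\mu_{jt}<\mu_{it}$. Where
$\mu_{it}=\mu_{jt}$, part (c) of Proposition~\ref{prop:mu} gives
$z_{it}z_{jt}\ge0$. Thus \eqref{eq:pair} follows from part (d).

Call $t$ \emph{opposed} if $z_{it}<0<z_{jt}$. By (c), opposed times belong to
$\mathcal T$, and only they can contribute negative terms to \eqref{eq:half}.
Call $\tau\in\{0,\dots,T\}$ a \emph{break} if $S_{i\tau}=0$ or $S_{j\tau}=E_j$.
Both $0$ and $T$ are breaks. It is enough to prove \eqref{eq:half} with the sum
restricted to a block $(\tau,\tau']$ between consecutive breaks.

By (a), on such a block $\mu_i$ is nondecreasing and $\mu_j$ is nonincreasing.
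So if $t$ is an opposed time of the block and $\tau<s\le t$, then
\begin{equation}\label{eq:opp}
 0\le\mu_{is}/\epsilon_i\le q_t-\alpha b_t|z_{it}|,\qquad
 \mu_{js}\ge q_t+\alpha b_tz_{jt}.
\end{equation}
In particular $s\in\mathcal T$. There are now two cases.

\emph{Case 1: $S_{i\tau}=0$.} By (b), $\sum_{\tau<s\le t}z_{is}\ge S_{it}\ge0$
for each $t$ in the block. We may therefore match, first in first out, the sales
of store $i$ at opposed times with its earlier purchases in the block. This
gives masses $m_{st}\ge0$, for opposed $t$ and for $\tau<s<t$ with $z_{is}>0$,
such that
\[
 \sum_sm_{st}=|z_{it}|,\qquad \sum_tm_{st}\le z_{is}.
\]
Consider such a pair $(s,t)$. By (c) and \eqref{eq:opp},
$q_s<\mu_{is}<q_t<\mu_{js}$. Hence store $j$ also buys at time $s$, and
\[
 \alpha b_sz_{js}+\rho_{js}=\mu_{js}-q_s\ge\alpha b_tz_{jt}+q_t-q_s .
\]
We claim that
\begin{equation}\label{eq:c1}
 b_tz_{jt}\le b_sz_{js}+c_i\rho_{js}z_{js}/P_i .
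\end{equation}
This is clear unless $b_sz_{js}<b_tz_{jt}$. In that case $\rho_{js}>q_t-q_s>0$,
so that $z_{js}=P_j\ge z_{jt}$. Then
$b_tz_{jt}-b_sz_{js}\le(b_t-b_s)z_{js}$, and \eqref{eq:c1} follows from (i).
Multiply \eqref{eq:c1} by $m_{st}$ and sum, using $z_{is}\le P_i$. We obtain
\[
 \sum_{t\text{ opposed}}b_t|z_{it}|z_{jt}
 \le\sum_s\bigl(b_sz_{is}z_{js}+c_i\rho_{js}z_{js}\bigr),
\]
where $s$ runs over times of the block which lie in $\mathcal T$ and at which
both stores buy. This is what is required.

\emph{Case 2: $S_{j\tau}=E_j$.} If $t$ is opposed, then $\mu_{js}>0$ for
$\tau<s\le t$. So, by (b), $\sum_{\tau<s\le t}f_j(z_{js})=S_{jt}-E_j\le0$. We
may therefore match the purchases of store $j$ at opposed times with its earlier
withdrawals in the block. This gives masses $m_{st}\ge0$, for opposed $t$ and
for $\tau<s<t$ with $z_{js}<0$, such that
\[
 \sum_sm_{st}=z_{jt},\qquad \sum_tm_{st}\le|z_{js}|/\epsilon_j .
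\]
Consider such a pair $(s,t)$. We have
$q_s>\mu_{js}/\epsilon_j>q_t/\epsilon_j>\mu_{is}/\epsilon_i$, and so store $i$
also sells at time $s$. Put $u=b_s|z_{is}|$, $v=b_t|z_{it}|$ and
$\nu=\mu_{is}/\epsilon_i$. By \eqref{eq:opp}, $0\le\nu\le q_t-\alpha v$, and so
\begin{equation}\label{eq:uv}
 \alpha u+\rho_{is}=q_s-\nu\ge q_t/\epsilon_j-\nu\ge\alpha v/\epsilon_j .
\end{equation}
We claim that
\begin{equation}\label{eq:c2}
 v/\epsilon_j\le u+c_j\rho_{is}|z_{is}|/Q_j .
\end{equation}
This is clear unless $u<v/\epsilon_j$. In that case $\rho_{is}>0$ by
\eqref{eq:uv}, so that $|z_{is}|=Q_i$. Since $q_s>q_t$, (i) gives $b_s\ge b_t$.
Thus $u\ge v$, and so $\epsilon_j<1$. Using \eqref{eq:uv}, then
$\nu\le q_t-\alpha v$, and then $\alpha\le q_t/v$, we have
\[
 \rho_{is}\ge\frac{q_t}{\epsilon_j}-q_t-\alpha(u-v)
 \ge\frac{q_t}{v}\Bigl(\frac v{\epsilon_j}-u\Bigr).
\]
By (ii), $v/q_t\le b_tQ_i/q_t\le c_j|z_{is}|/Q_j$, and \eqref{eq:c2} follows.
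Multiply \eqref{eq:c2} by $\epsilon_jm_{st}$ and sum, using $|z_{js}|\le Q_j$.
We obtain
\[
 \sum_{t\text{ opposed}}b_t|z_{it}|z_{jt}
 \le\sum_s\bigl(b_sz_{is}z_{js}+c_j\rho_{is}|z_{is}|\bigr),
\]
where $s$ runs over times of the block which lie in $\mathcal T$ and at which
both stores sell. This completes the proof of \eqref{eq:half}.
\end{proof}

Summing \eqref{eq:pair} over all pairs of stores gives, with $c=\sum_jc_j$,
\begin{equation}\label{eq:sum}
 \sum_j|z_j|_b^2\le|Z|_b^2+2cR .
\end{equation}
In a one-period market all trades have the same sign, and \eqref{eq:sum} holds
trivially with $c=0$. The inequality replaces that property in what follows.

\section{Competing stores in a market}\label{sec:comp}

\subsection{General price functions}

Let $\kappa$ be the ratio of the largest to the smallest value of $p_t'(x)$,
over all $t$ and all $x\in[-Q,P]$. Our main result is the following.

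\begin{theorem}\label{thm:main}
For any horizon, any $n$ stores, and any price functions satisfying
\textup{(M)}, every Nash equilibrium satisfies
\[
 W^*\le\Bigl(1+\frac\kappa2-\frac1{2n+4}\Bigr)W(Y).
\]
In particular $W(Y)\ge2W^*/(2+\kappa)$.
\end{theorem}

The proof compares the equilibrium with a planner who is penalised for the
individual trades of the stores. We first bound the cost of such a penalty in a
linear market. Given $a\in\mathbb R^T$, put $L(Z)=-\ip aZ-\frac12|Z|^2$ and
\[
 V(A,B)=\max_{z\in K}\Bigl[L(Z)+\tfrac12B|Z|^2-\tfrac12AN(z)\Bigr].
\]

\begin{proposition}\label{prop:hom}
Suppose that $a_t\ge2Q$ for all $t$, that $A>0$, and that $0\le B<1$ and
$B\le A/(n+1)$. Then $V(0,0)\le(1+A-B)V(A,B)$.
\end{proposition}

\begin{proof}
For $s\in[0,1]$ put $\alpha=sA$, $\beta=1-sB$ and $v(s)=V(sA,sB)$. We show that
the continuous function $(\alpha+\beta)v(s)$ is nondecreasing in $s$.

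For $s>0$ the objective is strictly concave and so has a unique maximiser $z$.
By the envelope theorem, $v'(s)=\frac12(B|Z|^2-AN)$, where $N=N(z)$. The
first-order conditions say that each $z_j$ is the response to $(q,b,\alpha)$,
where $b\equiv1$ and $q=a+\beta Z\ge Q$. The total rent is
$R=-\ip aZ-\beta|Z|^2-\alpha N$, so that
\[
 v(s)=R+\tfrac12\beta|Z|^2+\tfrac12\alpha N .
\]
If $z_{jt}>0$, then $Z_t\ge-(Q-Q_j)$ and so $q_t\ge Q+Q_j$. Thus
Theorem~\ref{thm:pair} applies with $c_j=Q_j/(Q+Q_j)$. By the concavity of
$x/(1+x)$ we have $c\le n/(n+1)$. Since $A\beta+B\alpha=A$, it now follows from
\eqref{eq:sum} that
\begin{align*}
 \frac d{ds}\bigl[(\alpha+\beta)v\bigr]
 &=(A-B)\bigl(R+\tfrac12\beta|Z|^2+\tfrac12\alpha N\bigr)
   +\tfrac12(\alpha+\beta)\bigl(B|Z|^2-AN\bigr)\\
 &=(A-B)R-\tfrac12A\bigl(N-|Z|^2\bigr)\\
 &\ge\Bigl(\frac A{n+1}-B\Bigr)R\ \ge\ 0 .\qedhere
\end{align*}
\end{proof}

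\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the unit of money so that $1\le p_t'\le\kappa$. Put $a=\pi-Y$, so that
$L$ is the welfare gain in the market of unit slope which passes through the
equilibrium point. The function $p_t(x)-x$ is nondecreasing, and (M) gives
$p_t(-Q)\ge Qp_t'(-Q)\ge Q$. Hence $a_t\ge p_t(-Q)+Q\ge2Q$.

The function $W-L$ is concave and has zero gradient at $Y$. Its maximum is
therefore $C=W(Y)-L(Y)$, and $C\ge0$ since $W(0)=L(0)=0$. Thus
\begin{equation}\label{eq:lin}
 W^*\le C+V(0,0).
\end{equation}

For any $z\in K$, it follows from \eqref{eq:vi}, on completing the square, that
\begin{align}
 L(Y)-L(Z)&=\tfrac12|Z-Y|^2+\ip\pi{Z-Y}\notag\\
 &\ge\tfrac12|Z-Y|^2+\sum_{j,t}p_t'(Y_t)
   \bigl[(y_{jt}-\tfrac12z_{jt})^2-\tfrac14z_{jt}^2\bigr]\notag\\
 &\ge\tfrac12|Z-Y|^2+\sum_j|y_j-\tfrac12z_j|^2-\tfrac14\kappa N(z).
 \label{eq:sq}
\end{align}
Since $\frac12Z=(Z-Y)+\sum_j(y_j-\frac12z_j)$, the Cauchy--Schwarz inequality
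shows that the first two terms of \eqref{eq:sq} total at least $|Z|^2/(4n+8)$.
Therefore $L(Y)\ge V(A,B)$ with $A=\kappa/2$ and $B=1/(2n+4)$. These values
satisfy the conditions of Proposition~\ref{prop:hom}, and so, by \eqref{eq:lin},
\[
 W^*\le C+(1+A-B)L(Y)\le(1+A-B)W(Y).\qedhere
\]
\end{proof}

\begin{remark}
Suppose that the stores fall into classes, those in any class being scaled
copies of each other. Let $H$ be the largest, over classes, of the sum of the
squared capacity shares within the class. Pool each class into one store, and
divide the trades of the pooled store in proportion to the shares. This leaves
the set of possible totals $Z$ unchanged, and multiplies $N$ by at most $H$. So
\eqref{eq:sq} gives $L(Y)\ge V(\kappa H/2,0)$ for the pooled fleet, and hence
\[
 W^*\le(1+\kappa H/2)\,W(Y).
\]
Thus competition within each technology restores efficiency, however many
technologies there are. Compare the Herfindahl bound of~\cite{ABBX}.
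\end{remark}

\subsection{Linear price functions with a common slope}

Here Theorem~\ref{thm:main} cannot be improved. The extremal market is the
familiar one of the one-period theory~\cite{JT,Cor}, in which an efficient firm
makes room for inefficient rivals.

\begin{theorem}\label{thm:sharp}
For each $n\ge1$, the infimum of $W(Y)/W^*$ over all markets with $n$ stores,
with linear prices of common slope satisfying \textup{(M)}, and with $W^*>0$, is
\[
 \frac{2n+4}{3n+5}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:main} with $\kappa=1$. For the upper bound
take $T=2$ and unit slope, and let all capacities and rates equal $3n+5$. Let
store~1 be lossless and the others have efficiency $\epsilon<1$. Define
$\pi_1,\pi_2$ by
\begin{equation}\label{eq:foc}
 \pi_1+(n+3)=\pi_2-(n+3),\qquad \pi_1+1=\epsilon(\pi_2-\epsilon).
\end{equation}
Put $y_1=(n+3,-n-3)$, $y_j=(1,-\epsilon)$ for $j>1$, and $\bar p=\pi-Y$. As
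$\epsilon\to1$ we have $\pi_1\to\infty$, so that (M) eventually holds. The cost
of each store is then convex in the amount which it stores. The equations
\eqref{eq:foc} are the first-order conditions, and so $y$ is an equilibrium.

As $\epsilon\to1$,
\[
 W(Y)=-\ip\pi Y+\tfrac12|Y|^2\to2(n+3)^2+2(n-1)+(2n+2)^2=(2n+4)(3n+5).
\]
Also $\bar p_2-\bar p_1\to2(3n+5)$. Hence the welfare gain from filling and
emptying store~1 alone tends to $(3n+5)^2$.
\end{proof}

\subsection{Example}\label{sec:ex}

We show that the dependence on $\kappa$ cannot be removed, even for linear
prices and two lossless stores. Fix an integer $m\ge2$ and put $D=m(m+1)$.
Store~1 is fast, with $E_1=P_1=Q_1=m$. Store~2 is slow, with $E_2=D$ and
$P_2=Q_2=1$. There are $m$ days, each consisting of one cheap period followed by
$m$ illiquid periods. These are followed by one last cheap period and then by
$D$ dear periods.

The table gives the prices and a pair of trades. A large constant is to be added
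to all prices and marginal costs so that (M) holds; it affects neither profits
nor welfare. The marginal cost of store $j$ is $\pi_t+p_t'y_{jt}$.
\[
\begin{array}{l|cc|cc|cc}
 &p_t'&\bar p_t&y_{1t}&y_{2t}&\multicolumn{2}{c}{\text{marginal costs}}\\\hline
 \text{cheap}&1&-3&1&1&0&0\\[2pt]
 \text{illiquid}&m^2&m&-\frac1m&\frac1m&0&2m\\[2pt]
 \text{last cheap}&1&-2m-1&m&1&0&1-m\\[2pt]
 \text{dear}&1&2m+\frac{5m+2}D&-\frac mD&-\frac{2m+1}D&2m+\frac{m+1}D&2m
\end{array}
\]
The marginal cost of store~1 is constant except for one increase, which occurs
when it is full. That of store~2 is $2m$, except that it is lower at times when
the store buys at its full rate. These are sufficient optimality conditions for
the convex problems of the two stores. So $y$ is the Nash equilibrium, which is
unique by~\cite[Theorem~3]{CFZ}. Since $(5m+2)/D\le2$,
\[
 W(Y)\le-\ip{\bar p}Y\le6m+(2m+1)(m+1)+(2m+2)(3m+1)\le18m^2 .
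\]

Suppose instead that on each day both stores buy at full rate in the cheap
period, and that store~1 passes one unit to store~2 in each illiquid period.
Store~2 then sells one unit in each dear period. In total $D$ units are bought
at the price $m-2$ and sold at a price of at least $2m-1$. The joint profit is
thus at least $D(m+1)\ge m^3$.

Since price functions are increasing, the welfare gain is always at least the
joint profit. So the cooperative solution, which maximises joint profit, has a
welfare gain of at least $m^3$. Here $\kappa=m^2$. Competition therefore
realises at most the fraction $18/\sqrt\kappa$ of the gain produced by a cartel,
and so also of $W^*$. The transfer between the stores is socially free, but each
store restrains it for fear of moving the price.

\section{Variant problems}\label{sec:var}

In this section the stores may be divided in any way among firms $f$. Write
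$Z_f$ for the total trade of firm $f$. Each firm minimises its total cost, and
(M) is assumed for firms in place of stores. Then \eqref{eq:vi} holds for firms.
Together with the concavity of $W$ it shows that, at any equilibrium and for any
$z\in K$,
\begin{equation}\label{eq:firm}
 W(Y)\ge W(Z)+\ip\pi{Z-Y}\ge W(Z)-\frac14\sum_{f,t}p_t'(Y_t)Z_{ft}^2 .
\end{equation}

\paragraph{Slopes which rise with prices.}
In Section~\ref{sec:ex} the market is illiquid at times of middling prices. It
is more usual for the slope to rise with the price. We may then replace the
global ratio of slopes by a local one. Put $\bar P=\sum_j\max(P_j,Q_j)$.

\begin{theorem}\label{thm:local}
Let $g$ be a positive nondecreasing function on the range of prices, with
Lipschitz constant $\lambda\ge0$. Unless all the stores are lossless, suppose
also that $g(u)\le\lambda u$ for all $u$. Suppose that, for some $\kappa_0\ge1$,
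\[
 g(p_t(x))/\kappa_0\le p_t'(x')\le g(p_t(x))
 \qquad\text{for all $t$ and all }x,x'\in[-Q,P].
\]
Then, for any ownership of the stores, every Nash equilibrium satisfies
\[
 W(Y)\ge\theta\bigl(1-\tfrac12\theta\lambda\bar P\bigr)W^*,
 \qquad\text{where }\theta=\frac2{2+\kappa_0}.
\]
\end{theorem}

\begin{proof}
Fix $\alpha>0$. Map each $z\in K$ to the responses to $(q,b,\alpha)$, where
$q_t=p_t(Z_t)$ and $b_t=g(q_t)$. This map is continuous, and so has a fixed
point by Brouwer's theorem. There Theorem~\ref{thm:pair} applies with
$c_j=\lambda\max(P_j,Q_j)$.

Let $z$ be a limit of such fixed points as $\alpha\to0$, with corresponding $q$
and $b$. Each $z_j$ minimises $\ip q\cdot$ over $K_j$. Since $-q$ is the
gradient of $W$ at $Z$, it follows that $W(Z)=W^*$. The inequality
\eqref{eq:pair} passes to the limit, with $R_j=-\ip q{z_j}\ge0$, and $R\le W^*$
since the $p_t$ are increasing. Summing \eqref{eq:pair} over the pairs of stores
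which belong to different firms gives
\begin{equation}\label{eq:port}
 \sum_f|Z_f|_b^2\le|Z|_b^2+2\lambda\bar PW^* .
\end{equation}
Since $p_t'\ge b_t/\kappa_0$ and $W(0)=0$, strong concavity gives
\[
 W(\theta Z)\ge\theta W^*+\frac{\theta(1-\theta)}{2\kappa_0}|Z|_b^2
 =\theta W^*+\frac{\theta^2}4|Z|_b^2 .
\]
Now apply \eqref{eq:firm} to $\theta z$, using $p_t'(Y_t)\le b_t$ and
\eqref{eq:port}.
\end{proof}

The numerical examples of~\cite{CFZ} use the price functions
$p_t(x)=\bar p_t(1+\lambda_0x)$. Suppose that $\ell=\lambda_0\bar P\le1/2$. Take
$g(u)=\lambda_0u/(1-\ell)$ and $\kappa_0=(1+\ell)/(1-\ell)$. We obtain
\[
 W(Y)\ge\frac{2(1-\ell)(3-2\ell)}{(3-\ell)^2}\,W^*\ge\frac8{25}\,W^*,
\]
however large the price spikes may be. The first of these fractions tends to
$2/3$ as $\ell\to0$.

Similarly, let $p_t(x)=\phi(d_t+x)$ for a fixed convex supply curve $\phi$ with
$\phi''\le\lambda_0\phi'$ and $\phi'\le\lambda_0\phi$, and again put
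$\ell=\lambda_0\bar P$. We may take $g=e^{2\ell}\phi'\circ\phi^{-1}$,
$\lambda=e^{2\ell}\lambda_0$ and $\kappa_0=e^{4\ell}$. The resulting fraction is
positive, depends only on $\ell$, and again tends to $2/3$ as $\ell\to0$.

\paragraph{Investment.}
A concern of~\cite{CFZ} is that competition may leave stores unable to recover
their capital costs. Suppose then that each firm chooses the capacities and
rates of its stores simultaneously with their policies. It chooses them from a
compact convex set containing $0$, at a continuous convex capital cost which
vanishes at $0$. Our assumptions on prices, and the definition of $\kappa$, now
refer to the largest possible range of trades.

\begin{corollary}
If all the stores are lossless, then at every Nash equilibrium the welfare gain
net of capital costs is at least $2/(2+\kappa)$ times its maximum over all
dimensions and policies.
\end{corollary}

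\begin{proof}
The feasible pairs of dimensions and trades of each firm form a convex set. So
\eqref{eq:firm} continues to hold when the respective capital costs are
subtracted from $W(Y)$ and $W(Z)$. Fix any dimensions, ignoring stores which
cannot trade. Take $z$ from the proof of Theorem~\ref{thm:local}, with $g$
constant and equal to the largest slope, $\lambda=0$ and $\kappa_0=\kappa$. The
trades $\theta z$ are feasible for $\theta$ times these dimensions, which cost
at most $\theta$ times as much. The argument now concludes as before.
\end{proof}

\paragraph{Uncertain prices.}
Finally, let the price functions be adapted to an arbitrary finite scenario
tree. As in~\cite{ABBX,JNS}, each firm chooses adapted policies so as to
minimise its expected cost, given the policies of the others. Let $W^*$ be the
largest expected welfare gain from adapted policies, and let $\kappa$ be the
ratio of slopes over all scenarios. Theorem~\ref{thm:pair} is not available
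here, but a bound independent of the fleet and of the horizon survives.

\begin{theorem}\label{thm:stoch}
Suppose that the stores are lossless and that $P_j=Q_j$ for all $j$. Then, for
any ownership of the stores, every Nash equilibrium satisfies
$W^*\le(1+76\kappa)\,\mathbb E\,W(Y)$.
\end{theorem}

\begin{proof}
Let $S_t$ be the total level, and $Z_t=\Delta S_t=S_t-S_{t-1}$ the total trade,
under optimal adapted policies. We shall redistribute $Z$, without anticipation,
as trades $z'_j$ which sum to $Z$, which are feasible after division by $32$,
and which in every scenario satisfy
\begin{equation}\label{eq:gross}
 \sum_t\Bigl(\sum_j|z'_{jt}|\Bigr)^2\le152\,|Z|^2 .
\end{equation}
This is enough. Normalise so that $1\le p_t'\le\kappa$, and put
$\theta=1/(1+76\kappa)$. The inequality \eqref{eq:firm} holds in expectation.
Applied to $\theta z'$, with strong concavity as before, it gives
\[
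 \mathbb E\,W(Y)\ge\theta W^*
 +\bigl(\tfrac12\theta(1-\theta)-38\kappa\theta^2\bigr)\mathbb E|Z|^2
 =\theta W^* .
\]

\emph{Scales.} Partition $[0,P]$ into intervals $I_j$ of lengths $P_j$, in
decreasing order of the durations $E_j/P_j$. Put $\tau(u)=E_j/P_j$ on $I_j$,
$\tau(u)=0$ for $u>P$, and $e(m)=\int_m^\infty\tau(u)\,du$. Then
$0\le S_t\le e(0)$ and, for $s<t$ and $m\ge0$,
\begin{equation}\label{eq:mod}
 |S_t-S_s|\le\int_0^\infty\min(t-s,\tau(u))\,du\le m(t-s)+e(m).
\end{equation}
Let $M_0=0$. While $M_{k-1}<P$, define $m_k$ by $e(m_k)=\frac12e(M_{k-1})$, and
put $M_k=2m_k$. Write $e_k=e(M_k)$. Then $M_k>2M_{k-1}$ and
$e_k\le\frac12e_{k-1}$, and the process ends at some $k=r$ with $M_r\ge P$ and
$e_r=0$. (This choice of scales is modelled on proofs of $K$-divisibility in
interpolation theory~\cite{BK}.)

\emph{Layers.} For $0\le k\le r$ put $U^k_t=(S_t-3e_k)^+$. Let $F^k_0=0$, and
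let $F^k_t$ be the point nearest to $U^k_t$ which lies within distance $M_k$ of
$F^k_{t-1}$. This process is adapted and nonnegative.

If $F^k_t>U^k_t$, let $s<t$ be the last time at which $F^k_s\le U^k_s$. Since
then $F^k$ has fallen at rate $M_k$, and so
$U^k_t<F^k_t\le U^k_s-M_k(t-s)$. In particular $U^k_s>0$, and \eqref{eq:mod}
gives $F^k_t\le S_t-2e_k$. Similarly, if $F^k_t<U^k_t$, then
$U^k_s+M_k(t-s)\le F^k_t<U^k_t$ for some $s<t$, and so $F^k_t\ge U^k_t-e_k$.
Hence
\begin{equation}\label{eq:sand}
 (S_t-4e_k)^+\le F^k_t\le(S_t-2e_k)^+ .
\end{equation}
The same argument shows that $F^k_t=U^k_t$ whenever $M_k\ge Z^*_t$, where
\[
 Z^*_t=\max_{0\le s<t}\frac{|S_t-S_s|}{t-s}\le P,\qquad Z^*_0=0 .
\]
We have $F^0=0$ and $F^r=S$, so that the layers $G^k=F^k-F^{k-1}$, for
$1\le k\le r$, sum to $S$. By \eqref{eq:sand} they vanish at times $0$ and $T$,
and
\[
 0\le G^k_t\le4e_{k-1}=8e(m_k),\qquad
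 |\Delta G^k_t|\le M_k+M_{k-1}\le3m_k .
\]

\emph{Allocation.} We define probability densities $w_k$ on $[0,P]$. If
$\tau(m_k)\ge e(m_k)/m_k$, let $w_k=2/m_k$ on $(m_k/2,m_k)$. Otherwise let
$w_k=2\tau/e(m_k)$ on $(m_k,m_k')$, where $e(m_k')=\frac12e(m_k)$. Since $\tau$
is nonincreasing, in both cases
\[
 8e(m_k)w_k\le16\tau,\qquad 3m_kw_k\le6 .
\]
The intervals of the first kind are disjoint since $m_{k+1}>2m_k$. Those of the
second kind are disjoint since $e(m_{k+1})\le\frac12e(m_k)$. So each point lies
in at most two intervals. Give store $j$ the level
$\sum_kG^k_t\int_{I_j}w_k$, and let $z'_{jt}$ be its increments. This level lies
in $[0,32E_j]$, and $|z'_{jt}|\le12P_j$, as required.

\emph{Gross trade.} Fix $t$, and let $l$ be least such that
$M_l\ge\Lambda_t$, where $\Lambda_t=\max(Z^*_{t-1},Z^*_t)$. For $k\ge l$ we have
$\Delta F^k_t=\Delta U^k_t$. These increments have the sign of $Z_t$, and their
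moduli increase with $k$ to $|Z_t|$. Therefore
\[
 \sum_j|z'_{jt}|\le\sum_k|\Delta G^k_t|\le|Z_t|+2\sum_{k<l}M_k
 \le|Z_t|+4\Lambda_t .
\]
The one-sided maximal inequality of Hardy and Littlewood~\cite{HL} gives
$\sum_t(Z^*_t)^2\le4\sum_tZ_t^2$. Hence $|\Lambda|^2\le8|Z|^2$, and
\eqref{eq:gross} follows since $(1+8\sqrt2)^2<152$.
\end{proof}

\section{Conclusions}

We have bounded the welfare lost through competition between stores of arbitrary
capacities, rates and efficiencies. For linear prices with a common slope the
worst case is known exactly for each number of stores, and the loss is always
less than one third. The reason is that stores facing the same prices trade
together enough to offset their trades against each other. Constant guarantees
persist when slopes rise with prices. They fail when the market may be
arbitrarily illiquid at the times when one store should be charging another,
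and joint operation may then serve society far better than competition.

Two questions remain open. For large $\kappa$ we have shown only that the
worst-case fraction lies between the orders $\kappa^{-1}$ and $\kappa^{-1/2}$.
Under uncertainty our constant is not claimed to be sharp, and our proof does
not cover stores with losses or with unequal input and output rates.

\end{document}
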